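# How Slowly Can Regularized MDP Design Converge?

Claude

*Autonomous unpublished manuscript*

## Abstract

Model design for a Markov decision process (MDP) is usually made differentiable by adding an entropy regularizer of weight $1/\epsilon$ to the agent's problem. We study how large $\epsilon$ must be before the regularized design problem approximates the original one. We consider $n$ states, rewards and transitions that are affine in a parameter $\theta\in[0,1]^d$ with $1\le d\le n-2$, and a Lipschitz design objective whose optimistic and pessimistic values agree. We prove that the worst-case exponent $\alpha$ in the convergence rate $\epsilon^{-\alpha}$ of the optimal value satisfies
$$\Big(\frac{d}{750n}\Big)^d\le\alpha\le\Big(\frac{d}{n-1}\Big)^d.$$
For rational models with polynomially many actions and a polynomially bounded common denominator, constant accuracy can require $\epsilon$ doubly exponential in $n$, and this always suffices. We also construct models whose regularized optimum alternates exponentially often between a best and a worst design as $\epsilon$ grows geometrically. When only rewards are designed, the worst-case rate is $\Theta(\ln\epsilon/\epsilon)$.

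## 1. Introduction

A designer who controls the rewards and transitions of an MDP can steer a self-interested agent toward a better outcome. Chen et al. (2022) formulate this task as a bilevel program, the original MDP design (OMD) problem. Since the agent's best response is discontinuous, they solve a regularized MDP design (RMD) problem instead. Their Theorem 3.1 places the RMD value between perturbed optimistic and pessimistic values of the OMD. It gives convergence as $\epsilon\to\infty$ when these two values agree in the limit, but it gives no rate. Their $\epsilon$-adaptive strategy raises $\epsilon$ in stages to gain accuracy.

For a fixed MDP, the regularization error decays exponentially in $\epsilon$. To see why design is different, consider a regulator who sets the reliability of several production technologies. A project with $k$ stages succeeds with a probability that is the $k$-th power of a reliability. The firm's choice between projects can then depend on margins far smaller than any number in the model, and a regularized firm cannot see margins much below $1/\epsilon$.

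This raises the question that we answer: *how fast does the regularized design value converge in the worst case?*

We work with finite MDPs that are affine in $\theta\in[0,1]^d$, where $d\le n$, and with Lipschitz objectives. There are three main results.

1. For $d\le n-2$, there is a model whose optimistic and pessimistic values agree and whose error is at least $\min\{1/4,\epsilon^{-1/N}\}$, where $N\ge((n-1)/d)^d$ (Theorem 4.1).
2. The regularized value always has a limit, even if those two values differ. It approaches the limit at rate $O(\epsilon^{-1/D}\ln\epsilon)$, where $D\le(750n/d)^d$ (Theorem 5.3). Thus the lower bound is sharp up to the constant in the base.
3. Along a geometric schedule for $\epsilon$, the regularized optimum can be right or wrong according to the truth table of any given Boolean circuit (Theorem 4.2).

These results concern global optima, so a better solver for the RMD does not avoid the lower bounds.

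### 1.1. Related work

The closest result is Theorem 3.1 of Chen et al. (2022). Much of the later work on bilevel reinforcement learning keeps the regularization fixed (Shen et al., 2024; Thoma et al., 2024). Zeng et al. (2026) let it decay and obtain stationarity guarantees when the transitions do not depend on the design. Wu et al. (2024) show that interior-point reward designs are robust to quantal responses. For normal-form games, Rahman et al. (2026) prove convergence of the logit Stackelberg value under an inducibility condition. Müller and Cayci (2024) determine the exponential rate for a fixed MDP. We know of no earlier sharp bound on the rate when transitions are designed.

The chain of powers in Theorem 4.1 is a classical example for Łojasiewicz inequalities (Solernó, 1991; Basu & Mohammad-Nezhad, 2022, Example 1). Beck et al. (2023) use repeated squaring to show that a doubly exponentially small feasibility tolerance can spoil a bilevel problem with a nonconvex lower level. Encoding polynomials in parametric Markov models is also standard (Junges et al., 2021).

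General Łojasiewicz bounds do not directly give our upper bound, because softmax is not semialgebraic. Moreover, for degree $n+1$ in $d$ variables, the exponent bound of Basu and Mohammad-Nezhad (2022) is $(8n+8)^{2d+14}$, well above $(n/d)^d$. We close this gap using the bilinear form of the Bellman equations. The algebraic approach follows work on limits of stochastic games (Bewley & Kohlberg, 1976; Hansen et al., 2011). Our elimination step borrows the perturbation idea of Canny (1990) and the use of multipliers in Jeronimo et al. (2013).

### 1.2. Notation

We write $n=|\mathcal S|$, $A=|\mathcal A|\ge2$, $H=(1-\gamma)^{-1}$ and $\Lambda=H\ln A$. Policies are compared in the norm $\|\pi\|=\max_s\sum_a|\pi(a|s)|$. For a polynomial $p$, its norm $\|p\|_1$ is the sum of the absolute values of its coefficients. Constants hidden in exponents are absolute.

## 2. Background

### 2.1. Markov Decision Process

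Consider a finite MDP $(\mathcal S,\mathcal A,P_\theta,r_\theta,\gamma)$ with $\gamma\in[0,1)$. A deterministic policy $\sigma$ has value $V_\theta^\sigma=(I-\gamma P^\sigma_\theta)^{-1}r^\sigma_\theta$ and gap function
$$g^\sigma_\theta(s,a)=V^\sigma_\theta(s)-r_\theta(s,a)-\gamma(P_\theta V^\sigma_\theta)(s,a).$$
When $\sigma$ is optimal we write $g_\theta$. This function is continuous in $\theta$ and satisfies $\min_a g_\theta(s,a)=0$. The set $\Pi^*(\theta)$ of optimal policies consists of those supported on the zeros of $g_\theta$.

### 2.2. Regularized Markov Decision Process

Under Shannon entropy regularization, the optimal value and policy are given by
$$V_\epsilon(s)=\epsilon^{-1}\ln\sum_a e^{\epsilon Q_\epsilon(s,a)},\qquad Q_\epsilon=r_\theta+\gamma P_\theta V_\epsilon,\qquad \pi_\epsilon(a|s)\propto e^{\epsilon Q_\epsilon(s,a)}.$$
The associated Bellman operator is a $\gamma$-contraction in the sup norm (Geist et al., 2019).

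Let $\Psi(P,z)$ denote this policy for kernel $P$, reward $-z$ and $\epsilon=1$. Substituting $W=\epsilon(V_\epsilon-V_\theta^\sigma)$, which is potential-based shaping (Ng et al., 1999), gives
$$\pi_\epsilon(\theta)=\Psi(P_\theta,\epsilon g^\sigma_\theta)\quad\text{for every }\sigma,\text{ optimal or not.}\tag{1}$$

## 3. Problem Formulation

**Assumption 3.1** (Affine model). The design set is $\mathcal X=[0,1]^d$ with $1\le d\le n$. The functions $r_\theta(s,a)\in[-1,1]$ and $P_\theta(s'|s,a)$ are affine in $\theta$. The objective satisfies
$$|F(\theta,\pi)-F(\theta',\pi')|\le L_F\big(\|\theta-\theta'\|_\infty+\|\pi-\pi'\|\big).$$

For a positive integer $q$, the model is *$q$-rational* if $qr_\theta$ and $q\gamma P_\theta$ have integer coefficients. The RMD value and the optimistic and pessimistic OMD values are
$$v_\epsilon=\max_\theta F(\theta,\pi_\epsilon(\theta)),\qquad v^+=\max_\theta\max_{\pi\in\Pi^*(\theta)}F(\theta,\pi),\qquad v^-=\sup_\theta\min_{\pi\in\Pi^*(\theta)}F(\theta,\pi).$$
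We call the model *consistent* if $v^+=v^-$, and denote the common value by $v^*$. By compactness, the perturbed values in Theorem 3.1 of Chen et al. (2022) tend to $v^+$ and $v^-$ as the perturbation vanishes. Consistency is therefore their condition for convergence.

Let $\alpha(n,d)$ be the supremum of all $\alpha$ such that every consistent affine model with $n$ states and $d$ parameters has $|v_\epsilon-v^*|=O(\epsilon^{-\alpha})$. The implied constant may depend on the model.

**Theorem 3.2** (Worst-case exponent). *For $1\le d\le n-2$,*
$$\Big(\frac{d}{750n}\Big)^d\le\alpha(n,d)\le\Big(\frac d{n-1}\Big)^d.$$

*Proof.* Combine Theorems 4.1 and 5.3. □

For a fixed number of parameters, the exponent is thus $\Theta(n^{-d})$.

## 4. Lower Bounds

In both examples, the objective is a total reward in the sense of §4.2 of Chen et al. (2022). It takes values in $[0,1]$ and has $L_F=1$. We do not claim that the examples satisfy the convexity assumption in their algorithmic analysis, which their Theorem 3.1 does not use.

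### 4.1. Slow Convergence

**Theorem 4.1** (Slow convergence). *Let $1\le d\le n-2$ and $\gamma\in(0,1)$, and set*
$$N=\big(\lfloor(n-2)/d\rfloor+1\big)^d\ge\big((n-1)/d\big)^d.$$
*There is a consistent affine model with $n$ states, $d$ parameters and $d+1$ actions such that*
$$v^*-v_\epsilon\ge\min\{1/4,\ \epsilon^{-1/N}\}\quad\text{for all }\epsilon>0.$$
*For $\gamma=1/2$ the model is $2$-rational.*

*Proof.* Deferred to §A.1. □

With $d=n-2$, the error stays at least $1/4$ until $\epsilon=4^{2^{n-2}}$. For ten states this exceeds $10^{154}$.

### 4.2. Oscillation under an ε-Adaptive Strategy

One might hope to stop raising $\epsilon$ once the design has been stable for many stages. The next example shows that such stability certifies nothing about the following stage. We identify an integer $0\le t<2^B$ with its binary digits.

**Theorem 4.2** (Arbitrary patterns). *Let $\mathsf C$ be a Boolean circuit with $B\ge1$ inputs and $G$ NAND gates, and let $d=4B+G+1$. There are an integer $K=O(d)$ and a $2K^2$-rational affine model with $d$ parameters, $2d$ states, $O(d)$ actions and $\gamma=1/2$, in which one parameter $\zeta$ has the following properties.*

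*(a) We have $F(\theta,\pi)=(1-\zeta)/2$ for every $\theta$ and every $\pi\in\Pi^*(\theta)$. Thus the model is consistent, $\zeta=0$ is best, and $\zeta=1$ is worst.*

*(b) Let $\epsilon_t=10K^{2t+2}$ for $0\le t<2^B$, and let $\theta$ be any $\delta$-optimal design for the RMD at $\epsilon_t$. If $\mathsf C(t)=0$, then $v_{\epsilon_t}=1/2$ and $\zeta\le4\delta$. If $\mathsf C(t)=1$, then $v_{\epsilon_t}\ge3/4$ and $\zeta\ge1-4\delta$.*

*Proof.* Deferred to §A.2. □

If $\mathsf C$ returns the lowest bit, a model with $8B+2$ states reverses its optimal design $2^B-1$ times.

## 5. Convergence Analysis

By (1), the regularized policy depends on $\epsilon$ only through the scaled gaps $\epsilon g_\theta^\sigma$. We first show that $\Psi$ needs only coarse information about these gaps. We then show that whatever coarse information is attainable at one large $\epsilon$ is attainable at every other.

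### 5.1. Stability of the Lower Level

Call $z,z'\in\mathbb R^{\mathcal S\times\mathcal A}$ *$(\delta,M)$-close* if every pair $(s,a)$ satisfies
$$|z(s,a)-z'(s,a)|\le\delta\quad\text{or}\quad\min\{z(s,a),z'(s,a)\}\ge M.\tag{2}$$

**Lemma 5.1** (Stability). *Let $\delta\in(0,1]$ and $M\ge\Lambda+\ln(A/\delta)$. Suppose that $z,z'$ are $(\delta,M)$-close, that $\min_az(s,a)=0$ for all $s$, and that $\|P(\cdot|s,a)-P'(\cdot|s,a)\|_1\le n\delta$ for all $(s,a)$. Then*
$$\|\Psi(P,z)-\Psi(P',z')\|\le18H(1+n\Lambda)\delta.$$

*Proof.* Deferred to §A.3. □

### 5.2. Convergence of the Upper Level

Define
$$D=2(2d+1)\,9^d\binom{2n+2d+1}{d}\le\Big(\frac{750n}d\Big)^d.\tag{3}$$
The inequality uses $2(2d+1)\le6^d$ and $\binom{2n+2d+1}d\le(5en/d)^d$.

**Lemma 5.2** (Transfer). *Under Assumption 3.1, there is a constant $\kappa\ge1$, depending only on the model, with the following property. Let $\delta\in(0,1]$, $M\ge1$ and $\epsilon,\epsilon'\ge(\kappa M/\delta)^D$. For every $\theta\in\mathcal X$ and every deterministic policy $\sigma$ optimal at $\theta$, there is $\theta'\in\mathcal X$ such that $\|\theta-\theta'\|_\infty\le\delta$ and the vectors $\epsilon g_\theta^\sigma$ and $\epsilon'g^\sigma_{\theta'}$ are $(\delta,M)$-close. For a $q$-rational model, one can take $\kappa\le(nAq)^{O(n)}$.*

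*Proof.* Deferred to §A.4. □

**Theorem 5.3** (Convergence of the RMD). *Under Assumption 3.1, the limit $v_\infty=\lim_{\epsilon\to\infty}v_\epsilon$ exists and lies in $[v^-,v^+]$. For all $\epsilon\ge1$,*
$$|v_\epsilon-v_\infty|\le C\,L_F\,(1+\ln\epsilon)\,\epsilon^{-1/D},$$
*where $C$ depends only on the lower-level model. For a $q$-rational model, one can take $C\le(nAq)^{O(n)}$.*

*Proof.* Deferred to §A.5. □

The exponent depends on neither the number of actions nor the discount factor. Since $1+\ln\epsilon\le2D\epsilon^{1/(2D)}$, a model with $L_F\le1$ has $|v_\epsilon-v_\infty|\le\delta$ whenever
$$\ln\epsilon\ge2D\ln(2DC/\delta).\tag{4}$$
Conversely, for $\delta<1/4$, Theorem 4.1 requires $\ln\epsilon\ge N\ln(1/\delta)$.

Now fix $\delta<1/4$ and consider consistent $q$-rational affine models with $L_F\le1$ and with $A$ and $q$ polynomial in $n$. Since $D\le2^{O(n)}$, the worst-case threshold over this class satisfies $\ln\ln\epsilon=\Theta(n)$.

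## 6. Extensions

### 6.1. Designing Rewards Only

The small exponents arise only when the designer controls transitions.

**Proposition 6.1.** *Under Assumption 3.1, if $P_\theta$ does not depend on $\theta$, then $|v_\epsilon-v_\infty|=O(\ln\epsilon/\epsilon)$, with a model-dependent constant. This order is attained by a consistent model with two states and one parameter.*

*Proof.* Deferred to §A.6. □

### 6.2. The Number of Oscillations

**Proposition 6.2.** *Consider a $q$-rational affine model with $L_F\le1$. If $1\le\epsilon_0<\dots<\epsilon_m$ and $|v_{\epsilon_{t+1}}-v_{\epsilon_t}|\ge1/4$ for all $t<m$, then $m\le D\cdot\mathrm{poly}(n,H,\ln A,\ln q)$.*

*Proof.* Deferred to §A.7. □

For fixed $\gamma$ and polynomial $A$ and $q$, this bound is $2^{O(n)}$. Theorem 4.2 attains $2^{\Omega(n)}$.

### 6.3. Other Regularizers

Chen et al. (2022) allow regularizers $\sum_a\Omega(\pi(a|s))$ with $\Omega$ strictly convex and differentiable. Theorem 4.1 holds for each of these, with $\epsilon$ replaced by $\epsilon/c_\Omega$ in the bound, where $c_\Omega=\dot\Omega(3/4)-\dot\Omega(1/4)>0$ (see §A.1). Our upper bounds are proved for Shannon entropy only.

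## References

Basu, S. and Mohammad-Nezhad, A. Improved effective Łojasiewicz inequality and applications. arXiv:2211.10034, 2022.

Beck, Y., Bienstock, D., Schmidt, M., and Thürauf, J. On a computationally ill-behaved bilevel problem with a continuous and nonconvex lower level. arXiv:2202.01033, 2023.

Bewley, T. and Kohlberg, E. The asymptotic theory of stochastic games. *Mathematics of Operations Research*, 1976.

Bombieri, E. and Gubler, W. *Heights in Diophantine Geometry*. Cambridge University Press, 2006.

Canny, J. Generalised characteristic polynomials. *Journal of Symbolic Computation*, 1990.

Chardin, M. Une majoration de la fonction de Hilbert et ses conséquences pour l'interpolation algébrique. *Bulletin de la Société Mathématique de France*, 117(3):305–318, 1989.

Chen, S., Yang, D., Li, J., Wang, S., Yang, Z., and Wang, Z. Adaptive model design for Markov decision process. *ICML*, 2022.

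Geist, M., Scherrer, B., and Pietquin, O. A theory of regularized Markov decision processes. *ICML*, 2019.

Hansen, K. A., Koucký, M., Lauritzen, N., Miltersen, P. B., and Tsigaridas, E. Exact algorithms for solving stochastic games. *STOC*, 2011.

Jeronimo, G., Perrucci, D., and Tsigaridas, E. On the minimum of a polynomial function on a basic closed semialgebraic set and applications. *SIAM Journal on Optimization*, 2013.

Junges, S., Katoen, J.-P., Pérez, G. A., and Winkler, T. The complexity of reachability in parametric Markov decision processes. *Journal of Computer and System Sciences*, 2021.

Morgan, A. and Sommese, A. A homotopy for solving general polynomial systems that respects m-homogeneous structures. *Applied Mathematics and Computation*, 1987.

Müller, J. and Cayci, S. Optimal rates of convergence for entropy regularization in discounted Markov decision processes. arXiv:2406.04163, 2024.

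Ng, A. Y., Harada, D., and Russell, S. Policy invariance under reward transformations. *ICML*, 1999.

Rahman, A., Sayed, M. A., Ryen, A. A. N., Hemida, A., Kamhoua, C. A., and Kiekintveld, C. Beyond best response: Quantal Stackelberg deception as insurance against attacker misspecification. arXiv:2608.08865, 2026.

Shen, H., Yang, Z., and Chen, T. Principled penalty-based methods for bilevel reinforcement learning and RLHF. *ICML*, 2024.

Solernó, P. Effective Łojasiewicz inequalities in semialgebraic geometry. *Applicable Algebra in Engineering, Communication and Computing*, 1991.

Thoma, V., Pásztor, B., Krause, A., Ramponi, G., and Hu, Y. Contextual bilevel reinforcement learning for incentive alignment. *NeurIPS*, 2024.

Wu, S., Ma, H., Fu, J., and Han, S. Robust reward design for Markov decision processes. arXiv:2406.05086, 2024.

Zeng, S., Bhatt, S., Ganesh, S., and Koppel, A. A Hessian-free actor-critic algorithm for bi-level reinforcement learning with applications to LLM fine-tuning. arXiv:2601.16399, 2026.

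## A. Proofs of Main Results

All our examples have an initial state $o$ that is never revisited, and an absorbing sink. Unspecified rewards are zero, and unspecified transition mass goes to the sink. At every state other than $o$, all actions have the same effect, so regularization adds the same constant $\Lambda/\epsilon$ to the value of each such state. Hence
$$\pi_\epsilon(a|o)\propto e^{\epsilon U_a},$$
where the *score* $U_a$ is the unregularized value of action $a$ at $o$. The designer receives reward only at $o$.

### A.1. Proof of Theorem 4.1

Let $k=\lfloor(n-2)/d\rfloor+1\ge2$ and $\theta_0=0$. Use the states $o$, the sink, and $(i,j)$ for $1\le i\le d$ and $1\le j\le k-1$. Pad with absorbing states to reach $n$ states. The dynamics are as follows.

- At $o$, action $0$ goes to the sink. Action $i\ge1$ pays $\theta_{i-1}$ and moves to $(i,1)$ with probability $\theta_i$.
- For $j<k-1$, state $(i,j)$ moves to $(i,j+1)$ with probability $\theta_i$.
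- State $(i,k-1)$ pays $-\theta_i$.

The scores are
$$U_0=0,\qquad U_i=\theta_{i-1}-\gamma^{k-1}\theta_i^k.$$
Set $F(\theta,\pi)=(1-\theta_d)\,\pi(0|o)$.

For any $\theta_d>0$, choose $\theta_{i-1}=\frac12\gamma^{k-1}\theta_i^k$ for $i=d,\dots,2$. Then $U_i<0$ for all $i\ge1$, so action $0$ is uniquely optimal. Letting $\theta_d\to0$ gives $v^-=v^+=1$.

Put $\delta=1-v_\epsilon$ and suppose $\delta\le1/4$. A maximizer of the RMD has $\theta_d\le\delta$ and $\pi_\epsilon(0|o)\ge3/4$. Therefore $e^{\epsilon U_i}\le1/3$, and so $U_i\le-1/\epsilon$ for all $i\ge1$. Multiplying by $\gamma$ gives
$$\gamma/\epsilon\le(\gamma\theta_1)^k,\qquad\gamma\theta_{i-1}\le(\gamma\theta_i)^k\quad(2\le i\le d).$$
Chaining these inequalities yields $\gamma/\epsilon\le(\gamma\delta)^N\le\gamma\delta^N$, which is the claim.

For a general regularizer $\Omega$, the states other than $o$ still receive a common bonus. When $\pi_\epsilon(0|o)\ge3/4$, the KKT conditions at $o$ give $\epsilon(U_0-U_i)\ge\dot\Omega(3/4)-\dot\Omega(1/4)$. The rest of the proof is unchanged. □

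### A.2. Proof of Theorem 4.2

**Parameters and tests.** Let $m=4B+2G+1$, $K=400m$ and $\rho=K^{-2}$. The parameters are $\zeta$, the wire values $c_1,\dots,c_{B+G}$ with the inputs first, and $\alpha_i,\beta_i,x_i$ for $1\le i\le B$. Consider the following $m$ test polynomials:

- $c_j-c_j^2$ for each wire, and $c_{\rm out}-1$ for the output wire;
- $c_j-1+c_{j'}c_{j''}$ for each gate $j$ with inputs $j',j''$;
- $\alpha_1-\rho$, and $\alpha_{i+1}-\alpha_i^2$ for $i<B$;
- $\beta_i-1+c_i-c_i\alpha_i$ for $i\le B$;
- $x_1-\beta_1$, and $x_{i+1}-x_i\beta_{i+1}$ for $i<B$.

Their common zeros correspond to the integers $t=\sum_{i\le B}c_i2^{i-1}$ with $\mathsf C(t)=1$. At such a zero, $\alpha_i=\rho^{2^{i-1}}$, $\beta_i=\alpha_i^{c_i}$ and $x_B=\rho^t$.

We need a robust version. If all tests have absolute value at most $\eta\le1/8$ at a point of $\mathcal X$, then
$$|x_B-\rho^{t'}|\le6B\eta\quad\text{for some }t'\text{ with }\mathsf C(t')=1.\tag{5}$$
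Indeed, each wire is within $2\eta$ of a bit. After rounding, each gate or output test is an integer of absolute value at most $7\eta<1$, so it vanishes. The rounded inputs thus define $t'$ with $\mathsf C(t')=1$.

Compare the point with the exact zero for $t'$. By induction, each $\alpha_i$ has error at most $2\eta$, since $\eta+2\eta(2\rho+2\eta)\le2\eta$. Then $\beta_i$ has error at most $5\eta$, and $x_i$ has error at most $6i\eta$. This proves (5).

**The MDP.** For each parameter $\theta_j$ other than $\zeta$, add two states that pay $\theta_j$ and $-\theta_j$. Together with $o$ and the sink, this gives $2d$ states.

Each test, and its negative, has the form $\ell$ or $\ell\pm\theta_i\theta_j$, where $\ell$ is affine and $|\ell|\le1$. Half of such a polynomial is realized as a score: the action pays $\ell/2$ and, in the second case, moves with probability $\theta_i$ to the state paying $\pm\theta_j$. At $o$ we provide:

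- $K$ *neutral* actions of score $0$;
- two actions of scores $\pm h/2$ for each test $h$;
- one action of score $\rho x_B/2$, and $9K$ actions of score $-\rho x_B/2$.

Let $p$ be the probability of a neutral action at $o$, and set $F=\frac12+\zeta(p-\frac12)$. The lower level does not depend on $\zeta$.

A neutral action is optimal only if all tests vanish and $x_B=0$. This is impossible, since $x_B=\rho^t>0$ at every common zero. Hence $p=0$ for every optimal policy, which proves (a).

**The regularized response.** At $\epsilon_t=10\rho^{-t-1}$, put $y=5x_B/\rho^t$. Then
$$p=\frac K{K+\sum_h2\cosh(\epsilon_th/2)+e^y+9Ke^{-y}}.$$
Suppose $\mathsf C(t)=1$. The exact zero for $t$ has $y=5$. Since $K\ge2000$, we have $2m+e^5+9Ke^{-5}\le K/3$, so $p\ge3/4$ there.

Conversely, suppose $p>1/4$ at some design. Every term after the first in the denominator is then below $3K$. Using $\ln(3K)\le K$, we obtain
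$$|h|\le\frac{\rho^t}{5K}\ \text{ for every test }h,\qquad 1<y<K.$$
Since $K\ge12B$, (5) gives $t'$ with $\mathsf C(t')=1$ and $|x_B-\rho^{t'}|\le\rho^t/10$. Thus $\rho^t/10<\rho^{t'}<K\rho^t$, which forces $t'=t$.

So $p^*=\max_\theta p$ is at least $3/4$ if $\mathsf C(t)=1$, and at most $1/4$ otherwise. In the first case, $v_{\epsilon_t}=p^*$ and $v_{\epsilon_t}-F\ge(1-\zeta)/4$. In the second, $v_{\epsilon_t}=1/2$ and $v_{\epsilon_t}-F\ge\zeta/4$. This proves (b). □

### A.3. Proof of Lemma 5.1

Put $\xi=(1+n\Lambda)\delta$. We may assume $\xi\le1/6$, since any two policies are at distance at most $2$.

Let $W$ and $W'$ be the regularized values for $(P,z)$ and $(P',z')$ at $\epsilon=1$. Because $\min_az(s,a)=0$, the first Bellman operator preserves $[0,\Lambda]^{\mathcal S}$. Hence $0\le W\le\Lambda$, and
$$\pi:=\Psi(P,z)=e^{-z+\gamma PW-W}\le e^{\Lambda-z}.\tag{6}$$

Define $\tilde\pi=e^{-z'+\gamma P'W-W}$. Under the first alternative in (2), the ratio $\tilde\pi/\pi$ lies in $[e^{-\xi},e^\xi]$. Under the second, both entries lie in $[0,\delta/A]$. Therefore
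$$\|\tilde\pi-\pi\|\le e^\xi-1+\delta\le3\xi\le1/2.$$
With $Z(s)=\sum_a\tilde\pi(a|s)$, it follows that $|\ln Z|\le6\xi$ and $\|\tilde\pi/Z-\pi\|\le6\xi$.

The vector $\ln Z$ is the Bellman residual of $W$ in the second MDP. Contraction gives $\|W'-W\|_\infty\le6H\xi$. Finally, $\tilde\pi/Z$ and $\Psi(P',z')$ are the softmax of $-z'+\gamma P'W$ and $-z'+\gamma P'W'$, respectively. Softmax is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$, so they differ by at most $12H\xi$. The total is at most $18H\xi$. □

### A.4. Proof of Lemma 5.2

**A feasibility problem.** Let $z=\epsilon g^\sigma_\theta\ge0$. Consider the following inequalities in $x\in\mathcal X$, with a common parameter $\tau>0$. Each has its own parameter $\omega_j$ and base value $\omega_j^0$.

- For each $i$ and each sign: $\pm x_i\le\omega_j$, with $\omega^0_j=\pm\theta_i$.
- If $z(s,a)\le M+1$, for each sign: $\pm g_x^\sigma(s,a)\le\tau\omega_j$, with $\omega_j^0=\pm z(s,a)$.
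- If $z(s,a)>M+1$: $-g^\sigma_x(s,a)\le\tau\omega_j$, with $\omega^0_j=-(M+1)$.

Write the system as $f_j(x)\le b_j(\omega,\tau)$ for $j\le J$, and let $\mathcal B=\omega^0+[0,\delta]^J$. For every $\omega\in\mathcal B$, we have $\|\omega\|_\infty\le3M$, and $x=\theta$ is feasible at $\tau=1/\epsilon$. Any point feasible at $\tau=1/\epsilon'$ is a valid $\theta'$. It therefore suffices to find one $\omega\in\mathcal B$ for which feasibility persists.

Take $\phi$ and $p_\nu$ from Lemma B.2, so that the system is feasible exactly when $\phi(b(\omega,\tau))\le0$. Substituting $b(\omega,\tau)$ sends distinct monomials to distinct monomials. Factoring out the lowest power of $\tau$ gives
$$p_\nu(b(\omega,\tau))=\tau^{l_\nu}\big(a_\nu(\omega)+\tau\tilde a_\nu(\omega,\tau)\big).$$
Here $a_\nu$ is nonzero and has degree at most $D$. For $\omega\in\mathcal B$ and $0<\tau\le1$, we have $|\tilde a_\nu|\le\|p_\nu\|_1(3M)^D$.

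**Choosing $\omega$.** We claim that some $\omega\in\mathcal B$ satisfies
$$|a_\nu(\omega)|\ge c_0\delta^D\quad\text{for all }\nu,\tag{7}$$
where $c_0>0$ depends only on the model. There are finitely many choices of $\sigma$ and of the list $(f_j)$, so we may treat these as fixed.

The top-degree coefficients of $y\mapsto a_\nu(\omega^0+\delta y)$ are those of $a_\nu$ multiplied by $\delta^{\deg a_\nu}$. This polynomial therefore has norm at least $c_1\delta^D$, with $c_1>0$ independent of $\omega^0$ and $\delta$. The function
$$(h_\nu)_\nu\mapsto\max_{y\in[0,1]^J}\min_\nu|h_\nu(y)|$$
is continuous and positive on the compact set of tuples of unit-norm polynomials of degree at most $D$. It has a positive minimum, and (7) follows.

For a $q$-rational model we obtain an explicit constant. Let $S=D\,3^d(J+1)^{d+1}$ and $Q=\lceil(S+1)/\delta\rceil$. Each side of $\mathcal B$ contains at least $S+1$ points of $Q^{-1}\mathbb Z$. The product $\prod_\nu a_\nu$ has degree at most $S$, so it is nonzero at some point of this grid. At that point, integrality gives $|a_\nu(\omega)|\ge Q^{-D}$. Thus we may take $c_0=(S+2)^{-D}$, where $S\le(nA)^{O(n)}$.

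**Conclusion.** Choose $\kappa\ge1$ such that $\kappa^D\ge2\cdot3^D\|p_\nu\|_1/c_0$ for all $\nu$ and all choices of $\sigma$ and $(f_j)$. In the rational case, $\kappa\le(nAq)^{O(n)}$ suffices.

On the interval $0<\tau\le(\delta/(\kappa M))^D$, we have $\tau|\tilde a_\nu|\le|a_\nu(\omega)|/2$. No $p_\nu(b(\omega,\tau))$ vanishes there, so neither does the continuous function $\phi(b(\omega,\tau))$. This function is nonpositive at $1/\epsilon$, and hence negative at $1/\epsilon'$. □

### A.5. Proof of Theorem 5.3

Fix $\epsilon\ge1$, and put $M=1+\Lambda+\ln(A\epsilon)$ and $\delta=\kappa M\epsilon^{-1/D}$. We claim that for all $\epsilon_1,\epsilon_2\ge\epsilon$,
$$v_{\epsilon_1}-v_{\epsilon_2}\le19H(1+n\Lambda)L_F\,\delta.\tag{8}$$
Let $\theta$ be optimal at $\epsilon_1$. If $\delta>1$, using the same design at $\epsilon_2$ proves (8).

Otherwise, $(\kappa M/\delta)^D=\epsilon$, so Lemma 5.2 supplies a design $\theta'$ for $\epsilon_2$. Since $\delta\ge1/\epsilon$, we have $M\ge\Lambda+\ln(A/\delta)$. Each entry of $P_\theta$ is affine with range in $[0,1]$, so it is $1$-Lipschitz in $\|\cdot\|_\infty$. Now (1) and Lemma 5.1 give
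$$\|\pi_{\epsilon_1}(\theta)-\pi_{\epsilon_2}(\theta')\|\le18H(1+n\Lambda)\delta,$$
and (8) follows.

By symmetry, $v_\epsilon$ is Cauchy as $\epsilon\to\infty$. Taking the limit in (8) gives the stated rate, with $C=19H(1+n\Lambda)(1+2\Lambda)\kappa$. In a $q$-rational model, $q\gamma=\sum_{s'}q\gamma P_0(s'|s,a)$ is an integer. Hence $H\le q$ and $C\le(nAq)^{O(n)}$.

Finally, (6) gives $\pi_\epsilon(\theta)\le e^{\Lambda-\epsilon g_\theta}$. By continuity of $g_\theta$, if $\theta_j\to\theta$ and $\epsilon_j\to\infty$, then every limit point of $\pi_{\epsilon_j}(\theta_j)$ lies in $\Pi^*(\theta)$. Applying this to maximizers gives $v_\infty\le v^+$. Applying it to constant sequences gives $v_\infty\ge v^-$. □

### A.6. Proof of Proposition 6.1

If $P$ is fixed, the functions $f_j$ in §A.4 are affine. By linear programming duality, $\phi(b)$ is a maximum of finitely many functions $c_\nu-\langle\lambda_\nu,b\rangle$, where each $\lambda_\nu$ is a probability vector. These nonzero polynomials of degree one can serve as the $p_\nu$. The arguments for real data in §A.4 and §A.5 then apply with $D=1$.

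For the lower bound, give $o$ two actions with immediate rewards $0$ and $-\theta$, and set $F=(1-\theta)\pi(0|o)$. Then $v^-=v^+=1$. Put $\delta=1-v_\epsilon\in(0,1/2]$. A maximizer has $\theta\le\delta$ and $\pi_\epsilon(0|o)\ge1-\delta$, so $e^{\epsilon\delta}\ge1/(2\delta)$. If $\delta\le\ln\epsilon/\epsilon$, this implies $\epsilon\delta\ge\ln(\epsilon/(2\ln\epsilon))$. In either case, $\delta\ge(1-o(1))\ln\epsilon/\epsilon$. □

### A.7. Proof of Proposition 6.2

Take $\delta=1/(100H(1+n\Lambda))$ and $M=\Lambda+\ln(A/\delta)$. If $\epsilon\le\epsilon'\le(1+\delta/M)\epsilon$, then $\epsilon g_\theta$ and $\epsilon'g_\theta$ are $(\delta,M)$-close for every $\theta$. Lemma 5.1 gives $|v_\epsilon-v_{\epsilon'}|\le0.18$. Hence $\epsilon_{t+1}>(1+\delta/M)\epsilon_t$ for all $t<m$.

By (4) with accuracy $1/10$, we also have $\ln\epsilon_{m-1}<2D\ln(20DC)$. Therefore $m\le1+4(M/\delta)D\ln(20DC)$. □

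## B. Technical Results

We use three published results.

**(F1)** (Bihomogeneous Bézout bound; Morgan & Sommese, 1987.) A system of $k+l$ polynomial equations on $\mathbb C^k\times\mathbb C^l$, each of degree at most one in each block, has at most $\binom{k+l}k$ isolated solutions.

**(F2)** (Chardin, 1989.) On an irreducible complex affine variety of dimension $u$ and degree $\Delta$, the restrictions of polynomials of degree at most $t$ span a space of dimension at most $\Delta\binom{t+u}u$.

**(F3)** (Siegel's lemma; Bombieri & Gubler, 2006, §2.9.) A system of $\varrho<T$ homogeneous linear equations in $T$ unknowns, with integer coefficients of absolute value at most $Z\ge1$, has a nonzero integer solution whose entries have absolute value at most $(TZ)^{\varrho/(T-\varrho)}$.

Fix an affine model and a deterministic policy $\sigma$. Call the $2d+2nA$ functions $\pm\theta_i$ and $\pm g_\theta^\sigma(s,a)$ *basic*. They are rational and are smooth near $\mathcal X$.

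**Lemma B.1** (An algebraic relation). *Fix a face of $\mathcal X$ with free coordinates $x\in[0,1]^k$, where $0\le k\le d$. Let $f_1,\dots,f_m$ be basic functions restricted to this face, with $1\le m\le k+1$. For $\lambda\in\mathbb R^m$ with $\sum_j\lambda_j=1$, define*
$$w=\sum_j\lambda_j\nabla f_j(x),\qquad y_j=f_j(x)-\langle w,x\rangle.$$
*There is a nonzero real polynomial $R$ of degree at most $D$ such that $R(y,w)=0$ for all such $x$ and $\lambda$. For a $q$-rational model, $R$ can be chosen with integer coefficients and $\|R\|_1\le(2nq)^{O(nD)}$.*

*Proof.* Let $\mathsf B(x)=I-\gamma P^\sigma_x$. We can write $f_j(x)=h_j(x,V_x^\sigma)$, where $h_j(x,V)$ has degree at most one in $x$ and at most one in $V$. In particular, $\nabla_Vh_j$ is an affine function of $x$ alone. Introduce an adjoint variable $\mu\in\mathbb C^n$ and the equations
$$\mathsf B(x)V=r^\sigma_x,\qquad\mathsf B(x)^\top\mu=\sum_j\lambda_j\nabla_Vh_j(x),\qquad\sum_j\lambda_j=1.\tag{9}$$
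Each has degree at most one in the block $x\in\mathbb C^k$ and in the block $(\lambda,V,\mu)\in\mathbb C^{m+2n}$.

**Degree.** The solutions of (9) with $\det\mathsf B(x)\ne0$ form a graph over a nonempty Zariski-open subset of $\mathbb C^u$, where $u=k+m-1\le2d$. Their Zariski closure $Y$ is irreducible and has dimension $u$.

A generic affine subspace of codimension $u$ meets $Y$ in $\deg Y$ points, all with $\det\mathsf B(x)\ne0$. These are isolated solutions of the square system formed by (9) and $u$ affine equations. By (F1),
$$\deg Y\le\binom{2n+m+k}k\le\Delta:=\binom{2n+2d+1}d.$$

**Counting.** Differentiating the first equation of (9) and using the second gives
$$w_i=\sum_j\lambda_j\,\partial_{x_i}h_j(x,V)+\mu^\top\big(\partial_{x_i}r^\sigma_x-(\partial_{x_i}\mathsf B)V\big).$$
So the $u+1$ coordinates of $(y,w)$ are polynomials of degree at most $3$ on $Y$. There are $T=\binom{D+u+1}{u+1}$ monomials of degree at most $D$ in these coordinates. By (F2) and (3), their span on $Y$ has dimension at most
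$$\Delta\binom{3D+u}u\le\Delta\,3^u\binom{D+u}u=\frac{\Delta\,3^u(u+1)}{D+u+1}\,T\le\frac T2.$$
They are therefore linearly dependent. Since they are real rational functions of $(x,\lambda)$, the dependence can be taken real. This gives $R$.

**Coefficients.** An affine function bounded by one on the cube has norm at most $3$. In a $q$-rational model, the entries of $q\mathsf B$, $q\gamma P$ and $qr$ are thus integer polynomials of norm at most $3q$. By Cramer's rule, $f_j=E_j/E$ with $E=q\det(q\mathsf B)$. Here $E$ and $E_j$ are integer polynomials of degree at most $n+1$ and norm at most $(2nq)^{O(n)}$.

Substitute $\lambda_m=1-\sum_{j<m}\lambda_j$. By the quotient rule, $E^2$, $E^2w_i$ and $E^2y_j$ are integer polynomials of norm at most $\Gamma=(2nq)^{O(n)}$. The identity $E^{2D}R(y,w)\equiv0$ is a homogeneous linear system in the $T$ coefficients of $R$. Its entries are integers bounded by $\Gamma^D$, and its rank is at most $T/2$.

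Applying (F3) to a maximal independent set of rows gives a solution with $\|R\|_1\le T^2\Gamma^D$. The claim follows from $T\le(2d+2)^D$. □

**Lemma B.2** (Boundary of feasibility). *Let $f_1,\dots,f_J$ be basic functions, and define*
$$\phi(b)=\min_{\theta\in\mathcal X}\max_j\big(f_j(\theta)-b_j\big).$$
*There are at most $3^d(J+1)^{d+1}$ nonzero polynomials $p_\nu$ of degree at most $D$ such that every zero of $\phi$ is a zero of some $p_\nu$. For a $q$-rational model, they can be chosen with integer coefficients and $\|p_\nu\|_1\le(2nq)^{O(nD)}$.*

*Proof.* For $w\in\mathbb R^d$, define the continuous function
$$\phi(b,w)=\min_{\theta\in\mathcal X}\max_j\big(f_j(\theta)-b_j-\langle w,\theta\rangle\big).$$
A minimizer $\theta$ lies in the relative interior of a face. Let $\mathcal I$ be the set of free coordinates of that face. Then $w_{\mathcal I}$ lies in the convex hull of the gradients $\nabla_{\mathcal I}f_j(\theta)$ of the active terms, since otherwise a separating direction would decrease all of them.

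By Carathéodory's theorem, a nonempty set $\mathcal J$ of at most $|\mathcal I|+1$ active indices suffices. For $j\in\mathcal J$,
$$f_j(\theta)-\langle w_{\mathcal I},\theta_{\mathcal I}\rangle=b_j+\phi(b,w)+\sum_{i\notin\mathcal I}w_i\theta_i.\tag{10}$$
The values $\theta_i\in\{0,1\}$ for $i\notin\mathcal I$ are determined by the face.

Let $\nu$ range over all pairs consisting of a face and such a set $\mathcal J$. There are at most $3^d(J+1)^{d+1}$ pairs. For each, take $R$ from Lemma B.1 and put
$$R_\nu(b,w)=R\Big(\big(b_j+\textstyle\sum_{i\notin\mathcal I}w_i\theta_i\big)_{j\in\mathcal J},\ w_{\mathcal I}\Big).$$
This polynomial is nonzero, has degree at most $D$, and has norm at most $(d+1)^D\|R\|_1$. By (10),
$$\prod_\nu R_\nu\big(b+\phi(b,w)\mathbf 1,\ w\big)=0\quad\text{for all }(b,w).\tag{11}$$

Divide each $R_\nu$ by the largest power of $w_d$ that divides it. Identity (11) persists for $w_d\ne0$, and by continuity also for $w_d=0$. Setting $w_d=0$ now leaves every factor a nonzero polynomial. Repeat this for $w_{d-1},\dots,w_1$.

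We obtain nonzero polynomials $p_\nu(b)$, whose coefficients are among those of $R_\nu$, such that $\prod_\nu p_\nu(b+\phi(b)\mathbf 1)=0$ for all $b$. At a zero of $\phi$, this says that some $p_\nu(b)$ vanishes. □
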